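# A Short Convergence Proof for FedProx with Unreliable Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning over wireless links must cope with heterogeneous data, inexact local training and lost packets. Zheng, Zhu, Hu, Zhang and Schmeink gave a descent lemma for FedProx that covers all three effects. We give a short proof that uses one identity for the local update and one application of Jensen's inequality. It needs no variance calculation and no independence between users. The published descent constant omits a term of the FedProx bound from which it is derived, and a quadratic example shows that the statement is false as printed. Our proof establishes the corrected statement for all parameters, with a better constant. It also gives the printed statement when at most 24 users are selected or the largest packet error rate is at least 8%. A separate argument determines, up to a small gap, the network parameters for which the printed constant is valid.**

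***Index Terms*—Federated learning, FedProx, packet errors, non-convex optimization, convergence analysis**

## I. Introduction

In federated learning (FL), a server builds a common model from updates that users compute on their own data. FedProx [2] limits the disagreement between these updates by a proximal penalty and allows the local problems to be solved inexactly. On a wireless uplink, some updates are also lost. The authors in [3] remove the resulting bias by dividing each received update by its probability of arrival. Zheng *et al.* [1] combine this rule with FedProx. Their main theoretical result, [1, Lemma 1], bounds the expected decrease of a non-convex loss in one round.

The proof in [1] extends that of [2]. The latter compares each local model with an exact proximal point and proves descent at a virtual model averaged over all users. It then passes to the actual model through a local Lipschitz constant of the loss and a variance estimate. The appendix of [1] recomputes this variance under packet errors and imports the other steps.

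For error-free links, a more direct route is known. Nguyen *et al.* [4, Theorem 1] apply smoothness to the actual update, under a dissimilarity bound on every individual user. This is the closest earlier argument that we know, and we adopt its starting point, which is also standard for biased stochastic gradient methods [5]. In another direction, the authors in [6] replace the dissimilarity assumption by Lipschitz continuity of the losses and obtain a different rate.

In this work, we observe that the quadratic upper bound given by smoothness is convex even when the loss is not. Jensen's inequality therefore reduces a round with many unreliable links to a single user and a single Bernoulli variable. The tools are not new: the two local estimates we need occur in [2], and Jensen's inequality is commonly applied to aggregation steps, e.g., in [7, Lemma 4]. The contributions are the following:

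- We prove the descent lemma under packet errors from first principles. The exact proximal point, the virtual model, the local Lipschitz constant and the variance estimate all disappear.
- The resulting constant improves the corrected constant of [1] for all parameters. It allows arbitrarily correlated links, and it can be positive for any number of selected users and any error rates below one.
- We show that a correction is necessary, so that no proof of the printed statement for all parameters exists. We prove that statement on nearly the whole range of network parameters where it is true, and within an absolute factor elsewhere.

Section II fixes the model, and Section III gives the convergence result. Appendix A and Corollary 1(a) together form the whole proof of the corrected lemma. Section IV and Appendix B concern only the omitted term. Section V concludes.

## II. System Description

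### A. System Model

A base station serves $N$ users. User $k$ has a loss $F_k$ and a weight $p_k\ge0$, with $\sum_kp_k=1$. Writing $\mathbb E_k[x_k]=\sum_kp_kx_k$, the global loss is $f=\mathbb E_k[F_k]$.

In round $t$, the base station selects a random list $S_t$ of $K$ users, counted with multiplicity. The indicator $Z_k$ equals one if the packet of user $k$ arrives and zero otherwise. Its error rate, averaged over fading, is $q_k$, and $q_{\max}=\max_kq_k<1$. Our main proof uses only two properties of this model, which appear in [1] as (28) and after (9):

$$
\mathbb E\Big[\frac1K\sum_{k\in S_t}x_k\Big]=\mathbb E_k[x_k]\ \text{ for all fixed }x_1,\dots,x_N,\qquad \mathbb E[Z_k\mid S_t]=1-q_k. \tag{1}
$$

The first holds, in particular, for $K$ independent draws from $(p_k)$.

### B. FedProx under Packet Errors

Given the global model $w^{(t)}$, a penalty $\mu>0$ and an inexactness level $\gamma\in[0,1]$, user $k$ computes a model $w_k^{(t+1)}$ such that

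$$
\big\|\nabla F_k(w_k^{(t+1)})+\mu(w_k^{(t+1)}-w^{(t)})\big\|\le\gamma\|\nabla F_k(w^{(t)})\|. \tag{2}
$$

The base station then applies the rule [1, (8)]:

$$
w^{(t+1)}=w^{(t)}+\frac1K\sum_{k\in S_t}\frac{Z_k}{1-q_k}\big(w_k^{(t+1)}-w^{(t)}\big). \tag{3}
$$

As in [1], [2], the local models are defined for all users and held fixed in the analysis of one round. The expectation $\mathbb E$ is over selection, fading and packet errors.

## III. Convergence Analysis

### A. Assumptions and the Statement to Be Proved

The hypotheses are those of [1, Lemma 1].

**Assumption 1.** *(Bounded dissimilarity) We have $\nabla f(w^{(t)})\neq0$ and $\mathbb E_k\|\nabla F_k(w^{(t)})\|^2\le B^2\|\nabla f(w^{(t)})\|^2$, with $B>0$.*

**Assumption 2.** *(Regularity) Each $F_k$ has an $L$-Lipschitz gradient and satisfies $\nabla^2F_k\succeq-L_-I$, where $L,L_->0$ and $\bar\mu=\mu-L_->0$.*

We abbreviate

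$$
a=\frac{(1+\gamma)B}{\bar\mu},\qquad r=\frac{q_{\max}}{1-q_{\max}},\qquad C(\boldsymbol q)=1+r\Big(1+\frac K2\Big),\qquad s=\sqrt{\frac{2C(\boldsymbol q)}K}.
$$

Jensen's inequality gives $B\ge1$. Consequently,

$$
a\mu\ge1,\qquad s^2\ge r+\frac2K. \tag{4}
$$

In this notation, [1, Lemma 1] asserts that

$$
\mathbb E[f(w^{(t+1)})]\le f(w^{(t)})-\rho\,\|\nabla f(w^{(t)})\|^2 \tag{5}
$$

whenever the *printed constant*

$$
\rho=\frac{1-\gamma B}{\mu}-as-La^2\Big(\frac12+2s+s^2\Big) \tag{6}
$$

is positive.

According to [1, Remark 1], the case $C(\boldsymbol q)=1$ should coincide with [2, Theorem 4]. That theorem, however, has the further term $-LB(1+\gamma)/(\bar\mu\mu)=-La/\mu$. The appendix of [1] modifies only the variance estimate, which has no effect on this term. The constant to which that argument leads is therefore the *corrected constant*

$$
\rho_c=\rho-\frac{La}{\mu}. \tag{7}
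$$

### B. FedProx Convergence under Packet Errors

The following lemma is our main result.

**Lemma 1.** *(Descent under packet errors) Let (1)–(3) and Assumptions 1 and 2 hold. Then (5) holds with $\rho$ replaced by*

$$
\rho_*=\frac{1-\gamma B-La}{\mu}-\frac{La^2}{2(1-q_{\max})}. \tag{8}
$$

Appendix A contains the proof. The result of [1] follows by comparing constants.

**Corollary 1.** *Under the hypotheses of Lemma 1:*

*(a) For all parameters, $\rho_*>\rho_c$. Hence (5) holds with the corrected constant.*

*(b) If $\rho>0$ and $s\ge2/7$, then $\rho_*\ge\rho$. Hence (5) holds as printed. The condition on $s$ is met if $K\le24$ or $q_{\max}\ge0.08$.*

*Proof.* (a) Since $1/(1-q_{\max})=1+r$ and $s^2\ge r$,

$$
\rho_*-\rho_c=as+La^2\Big(2s+s^2-\frac r2\Big)\ge as(1+2La)>0.
$$

(b) Put $\ell=L/\mu$, so that $\ell\le La$ by (4). The last display gives $\rho_*-\rho\ge a\,(s-\ell(1-2s))$, which settles the case $s\ge1/2$. From $\rho>0$ and $a\mu\ge1$ we have $\ell(\frac12+2s)<1-s$. For $2/7\le s<1/2$, it follows that

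$$
\big(\tfrac12+2s\big)\big(s-\ell(1-2s)\big)\ge s\big(\tfrac12+2s\big)-(1-s)(1-2s)=\tfrac72s-1\ge0.
$$

The last assertion follows from (4). □

The next remarks describe the range and the consequences of Lemma 1.

**Remark 1.** *Positivity of $\rho$ or $\rho_c$ forces $s<1$, hence $K\ge3$ and $q_{\max}<1/2$. In contrast, $\mu\rho_*\to1-\gamma B$ as $\mu\to\infty$. If $\gamma B<1$, a large enough penalty therefore gives descent for every $K\ge1$ and every $q_{\max}<1$. For $q_{\max}=0$, (8) is the constant that [4, Theorem 1] gives for sampling from $(p_k)$.*

**Remark 2.** *(Convergence rate) Suppose that the hypotheses hold in every round, that $\rho_*>0$ and that $f\ge f^*$. Summing over $T$ rounds yields*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^{(t)})\|^2\le\frac{f(w^{(0)})-f^*}{\rho_*T}.
$$

**Remark 3.** *(Sharpness) Take $F_k(w)=Lw^2/2$ and $q_k=q$ for all $k$, with $B=K=1$ and $\gamma=0$. The expected decrease divided by $\|\nabla f(w^{(t)})\|^2$ is exactly*

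$$
\frac1{\mu+L}-\frac{L}{2(1-q)(\mu+L)^2}=\rho_*+O(\mu^{-3})\qquad(\mu\to\infty).
$$

## IV. Validity of the Printed Constant

### A. A Counterexample

The omitted term cannot be dropped in general.

**Lemma 2.** *For any $K$ and $\boldsymbol q$ with $K\ge200\,C(\boldsymbol q)$, there is an instance satisfying Assumptions 1 and 2 for which $\rho>0$ and (5) fails.*

*Proof.* Let $F_k(w)=w^2/2$ for all $k$, and take $w^{(t)}=1$, $L=B=1$, $L_-=0.01$, $\mu=3$ and $\gamma=0$. Every local model equals $3/4$, so $\mathbb E[w^{(t+1)}]=3/4$. By convexity, the expected decrease is at most

$$
\frac12-\frac12\Big(\frac34\Big)^2=0.21875.
$$

On the other hand, $\|\nabla f(w^{(t)})\|=1$ and $s\le0.1$, so (5) claims a decrease of at least

$$
\rho\ge\frac13-\frac{0.1}{2.99}-\frac{0.71}{2.99^2}>0.22.\qquad\square
$$

For example, Lemma 2 applies to $K=200$ with reliable links, and to $K=500$ with $q_{\max}=0.005$.

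### B. The Remaining Range

A finer estimate nearly closes the gap between Corollary 1(b) and Lemma 2. It uses independent selection, as does the proof in [1].

**Lemma 3.** *Let the hypotheses of Lemma 1 hold, let the $K$ users be drawn independently from $(p_k)$, and let $\rho>0$.*

*(a) Inequality (5) always holds with $2\rho/9$ in place of $\rho$.*

*(b) If $K\le162\,C(\boldsymbol q)$, then (5) holds as printed. This includes all cases with $K\le162$ or $q_{\max}\ge1/82$.*

Appendix B contains the proof. By part (a), the convergence condition $\rho>0$ of [1] and its $O(1/(\rho T))$ rate both survive the omission.

## V. Conclusion

The descent of FedProx under packet errors follows from the local optimality condition and the convexity of the smoothness bound. This proves the corrected form of [1, Lemma 1] with a better constant and without independence assumptions. The printed form is true for $K\le162\,C(\boldsymbol q)$ and false for $K\ge200\,C(\boldsymbol q)$. We have not located the exact boundary between these two ranges.

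## Appendix A: Proof of Lemma 1

Write $w=w^{(t)}$, $g=\nabla f(w)$, $g_k=\nabla F_k(w)$ and $d_k=w_k^{(t+1)}-w$. With $v_k=\nabla F_k(w+d_k)-g_k$, condition (2) reads

$$
\mu d_k+v_k=e_k-g_k,\qquad\text{where }\|e_k\|\le\gamma\|g_k\|. \tag{9}
$$

Assumption 2 gives $\langle v_k,d_k\rangle\ge-L_-\|d_k\|^2$ and $\|v_k\|\le L\|d_k\|$.

Taking the inner product of (9) with $d_k$ gives $\bar\mu\|d_k\|\le(1+\gamma)\|g_k\|$. By Assumption 1,

$$
\mathbb E_k\|d_k\|^2\le a^2\|g\|^2. \tag{10}
$$

Now take the inner product of (9) with $g$ and average over $k$. Since $\mathbb E_k[g_k]=g$, the Cauchy–Schwarz inequality gives

$$
\mu\,\mathbb E_k\langle g,d_k\rangle\le-\|g\|^2+\|g\|\,\mathbb E_k\big[\gamma\|g_k\|+L\|d_k\|\big]\le-(1-\gamma B-La)\|g\|^2. \tag{11}
$$

Because $\nabla f$ is $L$-Lipschitz, $f(w+x)-f(w)\le Q(x):=\langle g,x\rangle+\frac L2\|x\|^2$ for every $x$. The function $Q$ is convex, and the step in (3) is an average of $K$ vectors. Jensen's inequality, followed by (1) and $Z_k^2=Z_k$, yields

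$$
\mathbb E[f(w^{(t+1)})]-f(w)\le\mathbb E\Big[\frac1K\sum_{k\in S_t}Q\Big(\frac{Z_kd_k}{1-q_k}\Big)\Big]=\mathbb E_k\Big[\langle g,d_k\rangle+\frac{L\|d_k\|^2}{2(1-q_k)}\Big].
$$

By (10) and (11), the right-hand side is at most $-\rho_*\|g\|^2$. □

## Appendix B: Proof of Lemma 3

We keep the notation of Appendix A. Dividing all losses and the penalty by $\mu$ changes neither the iterates nor the claim, so assume $\mu=1$. Replacing $L_-$ by $\min\{L_-,L\}$ preserves Assumption 2 and does not decrease $\rho$, so assume $L_-\le L$. Put

$$
\varepsilon=1-\gamma B,\qquad b=(1+\gamma)B,\qquad\rho_0=\varepsilon-\tfrac12La^2.
$$

Then $\rho=\rho_0-as-La^2(2s+s^2)$. Since $\rho>0$ and $a\ge1$, we have $0<\rho_0<\varepsilon\le1$, $L<2$ and $s<1$.

*1) Reduction to the mean step.* The step $\Delta=w^{(t+1)}-w$ has mean $\mathbb E_k[d_k]$. Its conditional mean given $S_t$ is $\frac1K\sum_{k\in S_t}d_k$, which has variance at most $a^2\|g\|^2/K$ by independence and (10). Its conditional variance is at most $\frac rK\sum_{k\in S_t}\|d_k\|^2$, by convexity of the squared norm. Thus (4) gives $\mathbb E\|\Delta-\mathbb E\Delta\|^2\le s^2a^2\|g\|^2$.

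Set $u=g/\|g\|$, $x=-\mathbb E_k[d_k]/\|g\|$ and $\phi(y)=\langle u,y\rangle-\frac L2\|y\|^2$. The bound $f(w+\Delta)-f(w)\le Q(\Delta)$ yields

$$
\frac{f(w)-\mathbb E[f(w^{(t+1)})]}{\|g\|^2}\ge\phi(x)-\tfrac12La^2s^2. \tag{12}
$$

*2) Location of the mean step.* We use the standard device of averaging the Hessian along a segment, which is applied to proximal FL updates in [8]. Identity (9) becomes

$$
-H_kd_k=g_k-e_k,\qquad H_k=I+\int_0^1\nabla^2F_k(w+\tau d_k)\,d\tau.
$$

The symmetric matrix $H_k^{-1}$ has its spectrum in $[\beta,\alpha]$, where $\beta=1/(1+L)$ and $\alpha=1/\bar\mu\ge1$. With $m=(\alpha+\beta)/2$ and $\delta=(\alpha-\beta)/2$, we have $\|H_k^{-1}-mI\|\le\delta$. Hence $\|d_k+mg_k\|\le(m\gamma+\delta(1+\gamma))\|g_k\|$, and averaging gives

$$
\|x-mu\|\le R:=m\gamma B+\delta b.
$$

The function $\phi$ decreases with the distance from $u/L$. Its minimum on this ball is therefore attained at $x_+u$ or $x_-u$, where $x_\pm=m\pm R$.

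Since $1\le1+\gamma B\le b$, we have $1\le\alpha\le x_+\le\alpha b=a$. Thus $\phi(x_+u)\ge\rho_0$.

For the other point, $x_-=\beta\varepsilon-\delta(b-\varepsilon)$. Here $\delta=\alpha\beta(L+L_-)/2\le L\alpha\beta$. Also $b+\varepsilon=B+1\ge2$, so $0\le\alpha(b-\varepsilon)\le2\alpha(b-1)\le2(a-1)$. It follows that $\beta\eta\le x_-\le\beta$, where

$$
\eta=\varepsilon-2L(a-1)=\rho_0+\tfrac12L(a-2)^2\ge\rho_0>0.
$$

Therefore $\phi(x_-u)=x_-(1-Lx_-/2)\ge\beta\eta(1-L\beta/2)$, and

$$
\phi(x)\ge\min\{\rho_0,\theta\eta\},\qquad\theta=\frac{2+L}{2(1+L)^2}. \tag{13}
$$

*3) Proof of (a).* Since $0<L<2$, we have $2/9<\theta<1$, so $\phi(x)\ge\frac29\rho_0$. Since $s<1$, we have $\frac12s^2\le\frac29(2s+s^2)$. The right-hand side of (12) is thus at least $\frac29\rho$.

*4) Proof of (b).* The hypothesis says that $s\ge1/9$. By (4), this holds if $K\le162$ or $q_{\max}\ge1/82$. We use two scalar inequalities:

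$$
1-\theta-\frac L2\le\frac{1+2L}9,\qquad L(2\theta-1)\le\frac{1+4L}9.
$$

After multiplication by $9(1+L)^2$, the differences between their right and left sides are, respectively,

$$
(1-3L)^2+L(1-2L)^2+\tfrac52L^3\qquad\text{and}\qquad(1-3L)^2+3L+9L^2+13L^3,
$$

and both are positive. Using $\varepsilon\le1$ and $a^2\ge1+2(a-1)$, we obtain

$$
\begin{aligned}
\rho_0-\theta\eta&=(1-\theta)\varepsilon-\tfrac12La^2+2\theta L(a-1)\\
&\le\Big(1-\theta-\frac L2\Big)+L(2\theta-1)(a-1)\\
&\le\frac{1+2L+(1+4L)(a-1)}9\le\frac{a+2La^2}9\le as+2La^2s.
\end{aligned}
$$

By (13), $\phi(x)\ge\rho_0-as-2La^2s$. The right-hand side of (12) is therefore at least $\rho$. □
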